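# The Query Complexity of Convex Clustering with Bounded Kernels: Lower Bounds, Adaptivity and a Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel convex clustering assigns a centroid in a Hilbert space to each of $n$ data points and fuses the centroids through a weighted sum-of-norms penalty. The algorithm of Pan et al. (2025) reads the whole kernel matrix, and they suggest the Nyström method as a way to read less. We study how far the number of entries read can be reduced. We assume that the weights are given, that $k(x,x)\le1$, and that the data are accessible only through kernel evaluations. The target is the optimal centroids, up to an expected mean squared error $\varepsilon$.

For $n^{-2/5}\le\varepsilon\le c$, where $c$ is an absolute constant, we construct weights on which every algorithm needs $\Omega(n/\varepsilon)$ evaluations, already for the linear kernel. This is sharp up to a factor $O(\log^2 n)$: an adaptive algorithm uses $O(n\log^2 n/\varepsilon)$ evaluations for all weights and all such kernels, whatever the rank or the number of clusters. Nyström-type methods cannot match this. For the Gaussian kernel, a suitable weight graph of maximum degree four, and $\varepsilon$ a small multiple of $1/\log^2 n$, any combination of preselected entries and adaptively chosen whole columns requires $\Omega(n^2/\log^2 n)$ evaluations. All these bounds count kernel evaluations, not running time.

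## 1 Introduction

Convex clustering replaces the search over partitions by a strongly convex optimisation problem (Hocking et al., 2011; Lindsten et al., 2011; Chi and Lange, 2015). Its kernel version was considered by Zhu et al. (2014) and developed by Pan et al. (2025). Given data $x_1,\dots,x_n$ and a feature map $\phi$ into a Hilbert space $\mathcal H$, Kernel Convex Clustering (KCC) minimises

$$
J(u)=\frac12\sum_{i=1}^n\|\phi(x_i)-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\| \tag{1}
$$

over $u_1,\dots,u_n\in\mathcal H$. Here $\gamma>0$ is a tuning parameter and the $w_{ij}$ are nonnegative weights. Points with equal optimal centroids form a cluster.

Pan et al. (2025) reduce (1) to ordinary convex clustering by factorising the kernel matrix $K$. This uses all $n(n+1)/2$ of its entries. They leave scalability to future work and point to low-rank approximations such as the Nyström method (Williams and Seeger, 2001). This raises the question of how much of $K$ any method must see.

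The number of kernel evaluations is an established measure of complexity for other learning problems (Cesa-Bianchi et al., 2015). The closest earlier work is that of Fernández et al. (2019). For relative error $\varepsilon$, they prove that kernel $k$-means needs $\Omega(nk/\varepsilon)$ evaluations and that kernel ridge regression needs $\Omega(nd_{\rm eff}/\varepsilon)$, where $d_{\rm eff}$ is the effective dimension. In both cases, the Nyström sampling of Musco and Musco (2017) is optimal up to a logarithm. Sampling inside an iterative solver was used for kernel classification by Clarkson et al. (2012). For convex clustering itself, Wang et al. (2023) analyse random projections, which require the coordinates of the data.

We know of no earlier query lower bound for (1), and of no subquadratic upper bound that holds for all bounded kernels and all weights. The problem turns out to behave differently from kernel $k$-means. The number of clusters does not enter the bound, and Nyström sampling can be far from optimal.

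**Contribution.** For kernels with $k(x,x)\le1$, and with $\varepsilon$ denoting the expected mean squared error in the centroids, we prove the following.

1. For $n^{-2/5}\le\varepsilon\le c$, there are weights for which every randomised adaptive algorithm needs $\Omega(n/\varepsilon)$ evaluations of the linear kernel (Theorem 1).
2. For all weights and all $0<\varepsilon\le1$, at most $100\,n\log^2 n/\varepsilon$ evaluations suffice (Theorem 2). The lower bound is therefore sharp up to $O(\log^2 n)$ in its range.
3. For the Gaussian kernel and suitable weights of maximum degree four, methods that read preselected entries and whole columns need $\Omega(n^2/\log^2 n)$ evaluations to reach an error $c/\log^2 n$ (Theorem 3). At that accuracy, Theorem 2 uses $O(n\log^4 n)$.

The theorems are stated in Section 3 and proved in the Appendix.

## 2 Proposed Method

### 2.1 A Motivating Example

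We first explain why accuracy is measured through the centroids. The exact partition cannot be found from $o(n^2)$ entries, even when the weight graph is a path.

Let $n\ge4$ be even and let $\gamma=1/4$. Give the middle edge of the path weight $1$ and the other edges weight $8n$. Each half of the path is then fused, by Lemma 1(c) in the Appendix. The remaining two-point problem fuses the halves if and only if their feature means are within distance $4\gamma/n=1/n$.

Let $v$ equal $1$ on the first half and $-1$ on the second. For distinct $a,b$ in the first half, set

$$
K^0=I-vv^\top/n,\qquad K^{ab}=K^0+\tfrac12(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top).
$$

Both matrices are positive semidefinite. Indeed, if $x=\tau v+y$ with $y\perp v$, then

$$
x^\top K^{ab}x=\|y\|^2+(\tau+y_a)(\tau+y_b)\ge\|y\|^2-(y_a-y_b)^2/4\ge0 .
$$

The two means coincide under $K^0$ and are $2/n$ apart under $K^{ab}$. So $K^0$ gives one cluster and $K^{ab}$ gives two. An algorithm that counts the clusters correctly with probability $2/3$ must, on input $K^0$, read each such pair $\{a,b\}$ with probability at least $1/3$. It therefore needs $\frac13\binom{n/2}{2}$ evaluations.

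### 2.2 Problem Formulation

Write $\phi_i=\phi(x_i)$ and $K_{ij}=\langle\phi_i,\phi_j\rangle$. **Throughout, $n\ge2$ and $K_{ii}\le1$.** For $u\in\mathcal H^n$, let $\|u\|^2=\sum_i\|u_i\|^2$. Logarithms are natural.

Let $\hat u$ be the minimiser of (1). Its entries lie in the span of the $\phi_i$ (Pan et al., 2025), so they can be described by a matrix of coefficients.

An algorithm is given $n$, $\gamma$ and the weights. It reads entries of $K$ one at a time, and may base each choice on earlier answers and on its own randomness. It returns a matrix $A\in\mathbb R^{n\times n}$, which represents the centroids $\tilde u_i=\sum_jA_{ij}\phi_j$. Its *error* is

$$
\mathbb E\,\frac1n\sum_{i=1}^n\|\tilde u_i-\hat u_i\|^2 . \tag{2}
$$

This quantity depends on the data only through $K$. The finite sample bound of Pan et al. (2025) is stated in the same norm. An algorithm *uses $q$ evaluations* if it reads at most $q$ entries in every run.

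A *landmark algorithm with budget $(q,r)$* reads:

- the diagonal of $K$;
- at most $q$ further entries, chosen (possibly at random) before seeing $K$;
- at most $r$ whole columns, chosen adaptively.

It may process these entries in any way. This class contains Nyström approximation, pivoted incomplete Cholesky factorisation, non-adaptive sampling of entries, and their combinations.

### 2.3 Towards Optimisation

Let $E$ be the set of pairs $e=(i,j)$ with $i<j$ and $w_{ij}>0$. For $e\in E$, put

$$
c_e=\gamma w_{ij},\qquad d_e=\mathbf e_i-\mathbf e_j,\qquad u_e=u_i-u_j .
$$

We start from the usual quadratic majorisation $\|u_e\|\le\frac12(\|u_e\|^2/\eta_e+\eta_e)$, valid for every $\eta_e>0$ (see Bach et al., 2012). All the lengths $\eta_e$ will be generated by a single positive definite $n\times n$ matrix $X$:

$$
\eta_e=d_e^\top Xd_e,\qquad \ell_e=\frac{c_e}{\eta_e},\qquad L=\sum_e\ell_ed_ed_e^\top,\qquad P=(I+L)^{-1},\qquad p_e=Pd_e .
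$$

Define

$$
Q(u,X)=\frac12\|\phi-u\|^2+\frac12\sum_ec_e\Big(\frac{\|u_e\|^2}{\eta_e}+\eta_e\Big),\qquad F(X)=\min_uQ(u,X). \tag{3}
$$

The minimum is attained at $u=P\phi$, and $J(P\phi)\le F(X)$. Hilbert distances are of negative type, so this restriction on the lengths loses nothing. Its benefit is that the barrier $-\log\det X$ has parameter $n$, however many edges there are.

Let $\Delta_{ab}=K_{aa}+K_{bb}-2K_{ab}\in[0,4]$. The entries of $p_e$ sum to zero, so $\|(P\phi)_e\|^2=-\frac12p_e^\top\Delta p_e$. Differentiating (3) gives

$$
\nabla F(X)=\mathcal G(X,\Delta):=\sum_e\Big(\frac{c_e}2+\frac{\ell_e}{4\eta_e}\,p_e^\top\Delta p_e\Big)d_ed_e^\top . \tag{4}
$$

The gradient is affine in $\Delta$, so one sampled entry gives an unbiased estimate of it.

### 2.4 An Algorithm for Sampled Kernel Convex Clustering

Algorithm 1 runs mirror descent on $F$. A second matrix $M$ predicts $\Delta$, and the sampled entry corrects the prediction.

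> **Algorithm 1: Sampled KCC**
>
> **Require:** $\gamma$, the weights, and a number of steps $N$.
>
> If $E$ is empty, return $I$. Otherwise replace each $c_e$ by $\min(c_e,2n)$, read the diagonal of $K$, and set $X_0=M=I$ and $\mu=1/(4n\log n)$.
>
> **For** $t=1,\dots,N$, with $\eta_e,\ell_e,p_e$ computed at $X_{t-1}$ and $S=\sum_e\ell_e\|p_e\|_1^2$:
>
> 1. For all $i,j$, let $\bar\Delta_{ij}$ be the point of $[0,4]$ nearest to $(\mathbf e_i-\mathbf e_j)^\top M(\mathbf e_i-\mathbf e_j)-2$.
> 2. Draw an edge $e$ with probability $\ell_e\|p_e\|_1^2/S$. Draw $a$ and $b$ independently from the distribution $|p_e(\cdot)|/\|p_e\|_1$.
> 3. Read $K_{ab}$ and set $r_t=\Delta_{ab}-\bar\Delta_{ab}$.
> 4. Set $X_t=(X_{t-1}^{-1}+\mu G_t)^{-1}$, where
> $$G_t=\mathcal G(X_{t-1},\bar\Delta)+\frac{S\,r_t}{4\eta_e}\operatorname{sgn}\big(p_e(a)p_e(b)\big)\,d_ed_e^\top .$$
> 5. If $a\ne b$, put $v=\mathbf e_a-\mathbf e_b$ and update
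> $$M^{-1}\leftarrow M^{-1}+\Big(\frac1{\Delta_{ab}+2}-\frac1{v^\top Mv}\Big)vv^\top .$$
>
> **Return** the matrix $P$ computed at $\bar X=\frac1N\sum_{t=1}^NX_t$.

Step 5 is the LogDet projection used in metric learning by Davis et al. (2007). Subtracting a prediction to reduce the variance of a sampled gradient is familiar from bandit optimisation (Rakhlin and Sridharan, 2013).

### 2.5 Complexity Analysis

Algorithm 1 uses $n+N$ kernel evaluations and stores $O(n^2)$ numbers. Implemented directly, each step takes $O(n^3)$ arithmetic operations. Its purpose is to establish how little of $K$ is needed, and we do not claim that it runs faster than existing solvers.

## 3 Theoretical Properties

We begin with a lower bound that applies to all algorithms in the model of Section 2.2.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Whenever $n^{-2/5}\le\varepsilon\le c$, there are weights $w_{ij}\in\{0,1\}$ and a value of $\gamma$ such that every algorithm using at most $cn/\varepsilon$ evaluations has error greater than $\varepsilon$ on some data set. The data can be taken in the unit ball of $\mathbb R^n$, with the linear kernel.*

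The construction has $\Theta(n)$ hub vertices. Each hub is pulled by $s\asymp\varepsilon^{-1/2}$ neighbours, and its own data point almost cancels their total pull. A single correlated pair among its neighbours moves its centroid by about $1/s$. We arrange that every entry of $K$ depends on at most one candidate pair. The algorithm must therefore search through a constant fraction of the $\Theta(ns^2)$ candidates.

The next theorem shows that no substantially stronger bound is possible.

**Theorem 2.** *Let $0<\varepsilon\le1$. There is an algorithm that uses at most $100\,n\log^2 n/\varepsilon$ evaluations and has error at most $\varepsilon$, for all nonnegative weights, all $\gamma>0$, and all positive semidefinite $K$ with $K_{ii}\le1$. For $\varepsilon\ge4/n$, Algorithm 1 with $N=\lceil92\,n\log^2 n/\varepsilon\rceil$ has these properties.*

The proof rests on two deterministic estimates. An entropy argument gives $S\le n\log n$ on every weighted graph, which limits the cancellation in (4). Positive semidefiniteness gives $\sum_tr_t^2\le72n$, however long the algorithm runs. Together they make the error decay as $1/N$, although each gradient is estimated from a single entry.

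**Remark 1.** For $n^{-2/5}\le\varepsilon\le c$, Theorems 1 and 2 place the worst-case query complexity of KCC between $\Omega(n/\varepsilon)$ and $O(n\log^2 n/\varepsilon)$. The upper bound allows $K$ to have full rank and $\hat u$ to have $\Theta(n)$ clusters.

**Remark 2.** For any ground truth $u^0$, we have $\|\tilde u-u^0\|^2\le2\|\hat u-u^0\|^2+2\|\tilde u-\hat u\|^2$. A bound on the mean squared error of exact KCC therefore carries over to Algorithm 1, with a factor $2$ and an additive term $2\varepsilon$.

Algorithm 1 chooses individual entries adaptively. Our last result shows that this freedom is essential.

**Theorem 3.** *Let $m\ge2$ be an integer with $m2^m\le n$, and let $\gamma=10^{-3}$. There are weights $w_{ij}\in\{0,1\}$, forming a graph of maximum degree four, such that every landmark algorithm with budget*

$$
q\le\frac{n\,2^m}{32m},\qquad r\le\frac n{16m}
$$

*has error greater than $10^{-10}/m^2$ on some data set in $\mathbb R^n$, with the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2/2}$.*

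Here the weight graph is built from butterfly networks. The data decide which edges fuse, and thereby which inputs are joined to which outputs. The centroids then depend on the kernel value between each joined input and output. The relevant entries cannot be located in advance, and each column reveals at most one of the hidden values.

**Remark 3.** Take the largest admissible $m$, so that $m\asymp\log n$ and $2^m\asymp n/\log n$. To reach error $10^{-10}/m^2$, a landmark algorithm needs either $\Omega(n^2/\log^2 n)$ preselected entries or $\Omega(n/\log n)$ columns. Algorithm 1 reaches it with $O(n\log^4 n)$ entries. Taking $m=2$ shows that the Nyström proposal of Pan et al. (2025) needs $\Omega(n)$ landmarks in the worst case, even for a fixed small error.

## 4 Conclusion

For bounded kernels and given weights, the centroids of KCC can be approximated to any fixed accuracy from $O(n\log^2 n)$ kernel entries. The worst-case dependence on the accuracy is $1/\varepsilon$, up to logarithmic factors, when $n^{-2/5}\le\varepsilon\le c$. Nearly quadratic costs return in the worst case if one asks for the exact partition, or if one uses landmark methods at an error of order $1/\log^2 n$. The cases left open are listed in Appendix C.

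# Appendix

## A Necessary Preliminaries

We use three published facts.

- **Graphs of large girth** (Benson, 1966). If $s-1$ is a prime power, there is an $s$-regular bipartite graph of girth $12$ with $\sum_{j=0}^5(s-1)^j\le s^5$ vertices on each side.
- **Negative type** (Schoenberg, 1938). For vectors $u_i$ in a Hilbert space, the matrix with entries $\frac12(\|u_i\|+\|u_j\|-\|u_i-u_j\|)$ is positive semidefinite.
- **Pinsker's inequality**, summed over both orders. Positive probability vectors $\pi,\pi'$ satisfy $\|\pi-\pi'\|_1^2\le\sum_a(\pi_a-\pi'_a)(\log\pi_a-\log\pi'_a)$.

The triangle inequality also gives, for $\|g\|=1$ and $\|v\|<1$,

$$
\Big\|\frac{g+v}{\|g+v\|}-g\Big\|\le2\|v\|. \tag{5}
$$

A *flow for $u$* assigns vectors $z_{ij}=-z_{ji}\in\mathcal H$ to the edges, with $\|z_{ij}\|\le c_{ij}$, such that $z_{ij}=c_{ij}(u_i-u_j)/\|u_i-u_j\|$ whenever $u_i\ne u_j$. Its *residual* at vertex $i$ is

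$$
R_i=\phi_i-u_i-\sum_jz_{ij}.
$$

**Lemma 1.**

*(a) For every $u$, $\;\frac12\|u-\hat u\|^2\le J(u)-J(\hat u)$.*

*(b) For every $u$ and every flow for $u$, $\;\|u-\hat u\|\le\|R\|$. In particular, $\|\hat u\|\le\|\phi\|\le\sqrt n$.*

*(c) If $c_{ij}>n$, then $\hat u_i=\hat u_j$. Replacing every $c_e$ by $\min(c_e,2n)$ leaves $\hat u$ unchanged.*

*Proof.* The function $J$ is $1$-strongly convex, which gives (a).

We have $-R\in\partial J(u)$ and $0\in\partial J(\hat u)$. Strong monotonicity of $\partial J$ gives $\|u-\hat u\|^2\le\langle-R,u-\hat u\rangle$, and (b) follows. The particular case is $u=0$, $z=0$.

For (c), suppose that $\hat u_i\ne\hat u_j$, and let $g$ be the unit vector along $\hat u_i-\hat u_j$. Subtract $tg$ from every centroid $\hat u_l$ with $\langle\hat u_l,g\rangle\ge\langle\hat u_i,g\rangle$. At $t=0$, each edge leaving this set becomes shorter, and the edge $(i,j)$ does so at unit speed. The penalty therefore has derivative at most $-c_{ij}$. The squared loss has derivative at most $\sqrt n\,\|\phi-\hat u\|\le n$, because $J(\hat u)\le J(0)\le n/2$. Optimality forces $c_{ij}\le n$.

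The capped objective is at most $J$ everywhere. At its own minimiser all capped edges are fused, so it equals $J$ there. That point therefore minimises $J$ as well. ∎

## B Theoretical Proofs

### B.1 Proof of Theorem 1

Let $s=2^j+1$ with $j\ge1$ and $4s^5\le n$. We choose $j$ at the end. Put $\lambda=10^{-3}$ and $\gamma=\lambda/s$.

**Constructing the weights.** Let $B$ be a disjoint union of copies of Benson's $s$-regular graph, with $\nu$ vertices on each side. Take as many copies as possible subject to $4\nu\le n$, so that $\nu\ge n/8$. Call the vertices on one side *points* and those on the other side *hubs*.

The weight graph consists of two copies $B^+$ and $B^-$ of $B$, together with an edge $h^+h^-$ for every hub $h$. All edges have weight one. The remaining $n-4\nu$ vertices are isolated, and their data and centroids are zero.

**Constructing the data.** A *triple* is a path $a,h,b$ in $B$, where $h$ is a hub and $a\ne b$ are points. We identify a path with its reverse. There are $\nu\binom s2\ge\nu s^2/4$ triples.

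Two distinct triples *conflict* if they share a vertex. Each triple conflicts with at most $\binom s2+2s(s-1)\le3s^2$ others.

Make each triple *active* independently with probability $p=1/(6s^2)$. Call a triple *live* if it is active and no conflicting triple is active. Live triples are vertex-disjoint, and each triple is live with probability at least $p/2$. Let $\xi_h=1$ if the hub $h$ belongs to a live triple, and $\xi_h=0$ otherwise.

For a triple $t=(a,h,b)$, define a matrix indexed by the vertices of $B$:

$$
\Gamma_t=\tfrac12\big[(\mathbf e_a+\mathbf e_h)(\mathbf e_b+\mathbf e_h)^\top+(\mathbf e_b+\mathbf e_h)(\mathbf e_a+\mathbf e_h)^\top\big].
$$

Its nonzero eigenvalues are $3/2$ and $-1/2$. Since live triples are disjoint,

$$
\Gamma:=I+\sum_{t\text{ live}}\Gamma_t\succeq\tfrac12I. \tag{6}
$$

Choose vectors $g_a$ for the points and $\rho_h$ for the hubs, in $\mathbb R^n$, whose joint Gram matrix is $\Gamma$. Then $\|g_a\|=1$ and $\|\rho_h\|^2=1+\xi_h$. The data are

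$$
\phi_{a^\pm}=\pm g_a,\qquad \phi_{h^\pm}=\pm\gamma\Big(\rho_h-\sum_{a\sim h}g_a\Big). \tag{7}
$$

They lie in the unit ball, since $\gamma(\sqrt2+s)<1$.

**Each entry depends on at most one triple.** The coefficient vectors in (7) are $f_a=\mathbf e_a$ and $f_h=\gamma(\mathbf e_h-\sum_{a\sim h}\mathbf e_a)$. Every entry of $K$ between non-isolated vertices has the form $\pm f_i^\top\Gamma f_j$.

Let $a\sim h$. The product $f_i^\top(\mathbf e_a+\mathbf e_h)$ is nonzero only if $i=a$, or if $i$ is a hub adjacent to $a$ and different from $h$. For $i=h$ the two terms cancel.

Hence $f_i^\top\Gamma_tf_j\ne0$ requires a non-backtracking walk from $i$ to $j$ that consists of the path $t$, extended by at most one hub at each end. Such a walk has length at most four, and it determines $t$. Two distinct walks of this kind would create a cycle of length at most eight, which $B$ does not have. So each entry of $K$ is either constant or determined by whether one specified triple is live.

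**Locating the centroids.** Put $\beta=1-1/\sqrt2$ and define

$$
u_{a^\pm}=\pm(1-\lambda)g_a,\qquad u_{h^\pm}=\pm\gamma\Big(1-\frac1{\|\rho_h\|}\Big)\rho_h=\pm\gamma\beta\,\xi_h\,\rho_h .
$$

Set $z_{h^+h^-}=\gamma\rho_h/\|\rho_h\|$. This is admissible for both values of $\xi_h$. On all other edges the two endpoints have different centroids, so the flow is forced. By (5),

$$
\|z_{a^+h^+}-\gamma g_a\|\le\frac{2\gamma\|u_{h^+}\|}{1-\lambda}\le\frac{2(\sqrt2-1)}{1-\lambda}\gamma^2\le\gamma^2 .
$$

Using $s\gamma=\lambda$, the residuals are

$$
R_{a^+}=-\sum_{h\sim a}(z_{a^+h^+}-\gamma g_a),\qquad R_{h^+}=\sum_{a\sim h}(z_{a^+h^+}-\gamma g_a),
$$

and those in $B^-$ are their negatives. Each has norm at most $s\gamma^2=\lambda\gamma$. Lemma 1(b) gives

$$
\|u-\hat u\|\le\lambda\gamma\sqrt n . \tag{8}
$$

**Reading the bits from the output.** Expand $\tilde u_{h^+}$ in the vectors $g_a$ and $\rho_{h'}$. The coefficient of $\rho_h$ is

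$$
\alpha_h=\gamma(A_{h^+h^+}-A_{h^+h^-}),
$$

which depends only on the output $A$. Let $\tilde\xi_h=1$ if $\alpha_h>\gamma\beta/2$, and $\tilde\xi_h=0$ otherwise. By (6),

$$
\|\tilde u_{h^+}-u_{h^+}\|^2\ge\tfrac12(\alpha_h-\gamma\beta\xi_h)^2\ge\frac{\gamma^2}{100}\,\mathbf 1\{\tilde\xi_h\ne\xi_h\}, \tag{9}
$$

where we used $\beta^2/8>1/100$.

**Bounding what the queries reveal.** Suppose that the algorithm uses $q\le\nu s^2/32$ evaluations, and fix its internal randomness. We answer each query as follows. If the entry depends on a triple, we inspect whether that triple is active. If it is, we also inspect all triples that conflict with it. This determines the entry.

Let $Z$ be the number of distinct triples inspected, and let $Z_1$ be the number of active ones among them. Then $Z\le q+3s^2Z_1$. Given the past, each newly inspected triple is active with probability $p$, so $\mathbb EZ_1=p\,\mathbb EZ$. Since $3s^2p=1/2$, we obtain

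$$
\mathbb EZ\le2q,\qquad \mathbb EZ_1\le2qp\le\nu/96 .
$$

The expected number of live triples is at least $(\nu s^2/4)(p/2)=\nu/48$. Let $U_h$ be the event that $h$ belongs to a live triple that is never inspected. It follows that

$$
\sum_h\mathbb P(U_h)\ge\nu/96 . \tag{10}
$$

Fix a triple $t$ through $h$, and consider an outcome in which $t$ is live and uninspected. Making $t$ inactive changes neither the inspections nor the output. It multiplies the probability of the outcome by $(1-p)/p$. It also leaves no active triple through $h$, so that $\xi_h=0$. For each $t$ this map on outcomes is injective. Summing over the $\binom s2$ choices of $t$ gives

$$
\mathbb P(U_h,\ \tilde\xi_h=1)\le\binom s2\frac p{1-p}\,\mathbb P(\xi_h=0,\ \tilde\xi_h=1)\le\mathbb P(\xi_h=0,\ \tilde\xi_h=1).
$$

Also $\mathbb P(U_h,\ \tilde\xi_h=0)\le\mathbb P(\xi_h=1,\ \tilde\xi_h=0)$. Adding the two inequalities yields

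$$
\mathbb P(\tilde\xi_h\ne\xi_h)\ge\mathbb P(U_h). \tag{11}
$$

**Combining the bounds.** Average also over the randomness of the algorithm. By (9)–(11) and $\nu\ge n/8$,

$$
\frac1n\mathbb E\|\tilde u-u\|^2\ge\frac{\gamma^2}{76800}.
$$

The triangle inequality in $L^2$, together with (8), gives

$$
\Big(\frac1n\mathbb E\|\tilde u-\hat u\|^2\Big)^{1/2}\ge\frac\gamma{278}-\frac\gamma{1000}>\frac\gamma{400}.
$$

So on some data set the error exceeds $c_0/s^2$, where $c_0=(\lambda/400)^2$.

Let $c=c_0/1024$ and $n^{-2/5}\le\varepsilon\le c$. Choose the largest $s=2^j+1$, $j\ge1$, with $s^2\le c_0/\varepsilon$. Then $4s^5\le4c_0^{5/2}n\le n$, as required. The error exceeds $c_0/s^2\ge\varepsilon$ whenever $q\le\nu s^2/32$. By maximality, $4s^2>c_0/\varepsilon$, and hence

$$
\frac{\nu s^2}{32}\ge\frac{ns^2}{256}>\frac{cn}\varepsilon .
$$

This completes the proof. ∎

### B.2 Proof of Theorem 2

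If $\varepsilon<4/n$, read the whole matrix. It determines coefficients for $\hat u$, and $n^2<4n/\varepsilon\le100\,n\log^2 n/\varepsilon$.

Now assume that $\varepsilon\ge4/n$ and $E\ne\emptyset$. By Lemma 1(c), we may also assume that $c_e\le2n$. For positive definite matrices, let

$$
D(Y,X)=\operatorname{tr}(YX^{-1})-\log\det(YX^{-1})-n\ \ge0 .
$$

This is the Bregman divergence of $-\log\det$. Inner products of matrices are trace inner products.

The first lemma uses the entropy method for comparing random walks started at neighbouring vertices, as in Benjamini et al. (2015). Closely related estimates underlie the localisation of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026).

**Lemma 2.** *For all positive $\ell_e$, we have $S=\sum_e\ell_e\|p_e\|_1^2\le n\log n$.*

*Proof.* The matrix $P=(I+L)^{-1}$ is symmetric, and $P\mathbf 1=\mathbf 1$. Its entries are positive within each connected component and zero between components. To see this, write $I+L=(1+\tau)I-(\tau I-L)$ for large $\tau$ and expand the inverse as a power series.

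For $e=(i,j)$, the vector $p_e$ is the difference of rows $i$ and $j$ of $P$. Pinsker's inequality gives

$$
S\le\sum_a\sum_{e=(i,j)}\ell_e(P_{ia}-P_{ja})(\log P_{ia}-\log P_{ja}),
$$

where the inner sum runs over the edges in the component of $a$.

On that component, put $\pi=P\mathbf e_a$. Then $\pi$ is a probability vector and $L\pi=\mathbf e_a-\pi$. The inner sum equals

$$
\langle L\pi,\log\pi\rangle=\log\pi_a-\sum_i\pi_i\log\pi_i\le\log n .
$$

Summing over $a$ proves the lemma. ∎

**Lemma 3.** *In every run, $M$ stays positive definite and $\sum_{t=1}^Nr_t^2\le72n$.*

*Proof.* If $a=b$, then $r_t=0$. Otherwise put

$$
y=v^\top(K+I)v=\Delta_{ab}+2\in[2,6],\qquad y'=v^\top Mv .
$$

The rank-one update in Step 5 multiplies $\det M^{-1}$ by $y'/y>0$, so it preserves positive definiteness. It decreases $D(K+I,M)$ by exactly

$$
-\Big(\frac1y-\frac1{y'}\Big)y+\log\frac{y'}y=\psi(y/y'),\qquad\text{where }\psi(x)=x-1-\log x .
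$$

Let $\bar y$ be the point of $[2,6]$ nearest to $y'$. Then $r_t=y-\bar y$, and $y/\bar y$ lies between $1$ and $y/y'$. Taylor's theorem gives $\psi(x)\ge(x-1)^2/(2\max(1,x)^2)$. Therefore

$$
\psi(y/y')\ge\psi(y/\bar y)\ge\frac{(y-\bar y)^2}{2\max(y,\bar y)^2}\ge\frac{r_t^2}{72}.
$$

The divergence is nonnegative and starts at $D(K+I,I)\le\operatorname{tr}K\le n$. ∎

**Lemma 4.** *The function $F$ is convex, and for all positive definite $X,Y$,*

$$
F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\frac n4D(Y,X). \tag{12}
$$

*Moreover, some $X^*\succ0$ satisfies $F(X^*)\le J(\hat u)+1$ and $D(X^*,I)\le4n\log n$.*

*Proof.* Each $\eta_e$ is linear in $X$, so $Q$ is jointly convex and $F$ is convex. The formula $F(X)=Q(P\phi,X)$ shows that $F$ is smooth.

Fix $X$ and $u=P\phi$. The function $Q(u,\cdot)$ lies above $F$ and agrees with it at $X$. For every symmetric $H$, it follows that

$$
\nabla^2F(X)[H,H]\le\sum_e\ell_e\|u_e\|^2\Big(\frac{d_e^\top Hd_e}{d_e^\top Xd_e}\Big)^2\le\operatorname{tr}(KPLP)\,\|X^{-1/2}HX^{-1/2}\|_F^2 .
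$$

The eigenvalues of $PLP$ have the form $x/(1+x)^2\le1/4$, so $\operatorname{tr}(KPLP)\le n/4$. The squared Frobenius norm is the Hessian of $-\log\det$ in the direction $H$. Thus $-\frac n4\log\det X-F(X)$ is convex, which gives (12).

Next, put $\zeta=n^{-3}$ and

$$
X^*_{ij}=\tfrac12\big(\|\hat u_i\|+\|\hat u_j\|-\|\hat u_i-\hat u_j\|\big)+\zeta\,\mathbf 1\{i=j\}.
$$

By Schoenberg's theorem, $X^*\succeq\zeta I$. Its edge lengths are $\eta_e=\|\hat u_e\|+2\zeta$. Since $\sum_ec_e\le n^3$,

$$
F(X^*)\le Q(\hat u,X^*)\le J(\hat u)+\zeta\sum_ec_e\le J(\hat u)+1 .
$$

Lemma 1(b) gives $\operatorname{tr}X^*=\sum_i\|\hat u_i\|+n\zeta\le n+n\zeta$. Hence $D(X^*,I)\le n\zeta+n\log(1/\zeta)\le4n\log n$. ∎

Inequality (12) is relative smoothness in the sense of Lu et al. (2018). The remaining argument follows the usual analysis of stochastic mirror descent under this condition (see Hanzely and Richtárik, 2021).

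**Checking that the step is well defined.** Write $X=X_{t-1}$, and let $\mathbb E_t$ denote expectation given the first $t-1$ steps. By the sampling rule, the correction term in Step 4 has expectation

$$
\sum_e\frac{\ell_e}{4\eta_e}\,p_e^\top(\Delta-\bar\Delta)p_e\;d_ed_e^\top .
$$

By (4), $\mathbb E_tG_t=\nabla F(X)$.

We have $0\preceq d_ed_e^\top/\eta_e\preceq X^{-1}$, as well as $|p_e^\top\bar\Delta p_e|\le4\|p_e\|_1^2$ and $|r_t|\le4$. These give $G_t\succeq-2SX^{-1}$. Taking expectations, the same bound holds for $\nabla F(X)$. Lemma 2 gives $2\mu S\le1/2$. Setting $Y=(X^{-1}+\mu\nabla F(X))^{-1}$, we conclude that

$$
0\prec X_t\preceq2X,\qquad 0\prec Y\preceq2X . \tag{13}
$$

**Bounding one step.** Expanding the definition of $D$ gives

$$
\mu\langle G_t,X_t-X^*\rangle=D(X^*,X)-D(X^*,X_t)-D(X_t,X).
$$

Let $\Xi=G_t-\nabla F(X)$. By convexity, (12) and $1/\mu\ge n/4$,

$$
\begin{aligned}
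F(X_t)-F(X^*)&\le\langle\nabla F(X),X_t-X^*\rangle+\frac n4D(X_t,X)\\
&\le\frac{D(X^*,X)-D(X^*,X_t)}\mu+\langle\Xi,X^*-X_t\rangle .
\end{aligned} \tag{14}
$$

**Bounding the sampling error.** We have $\mathbb E_t\Xi=0$, and both $X^*$ and $Y$ are fixed given the past. So we may replace $X^*$ by $Y$ in the expectation of the last term. Since $Y-X_t=\mu Y\Xi X_t$, (13) gives

$$
\mathbb E_t\langle\Xi,X^*-X_t\rangle=\mu\,\mathbb E_t\operatorname{tr}(\Xi Y\Xi X_t)\le4\mu\,\mathbb E_t\|X^{1/2}\Xi X^{1/2}\|_F^2 .
$$

The matrix $\Xi$ is the centred version of the correction term in Step 4, and $\|X^{1/2}d_ed_e^\top X^{1/2}\|_F=\eta_e$. Bounding the variance by the second moment and applying Lemma 2, we get

$$
\mathbb E_t\langle\Xi,X^*-X_t\rangle\le\frac{\mu S^2}4\,\mathbb E_tr_t^2\le\frac{n\log n}{16}\,\mathbb E_tr_t^2 .
$$

**Summing over the steps.** Sum (14) over $t$ and use Lemmas 3 and 4:

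$$
\sum_{t=1}^N\mathbb E\big[F(X_t)-F(X^*)\big]\le16n^2\log^2 n+\tfrac92n^2\log n\le23n^2\log^2 n .
$$

The output satisfies $J(\tilde u)\le F(\bar X)\le\frac1N\sum_tF(X_t)$. Lemma 1(a) and $F(X^*)\le J(\hat u)+1$ now give

$$
\frac1n\mathbb E\|\tilde u-\hat u\|^2\le\frac2n+\frac{46\,n\log^2 n}N\le\varepsilon .
$$

The number of evaluations is $n+N\le100\,n\log^2 n/\varepsilon$. ∎

### B.3 Proof of Theorem 3

**Constructing the weights.** A *butterfly* has vertices $(l,x)$ with $1\le l\le m$ and $x\in\{0,1\}^{m-1}$. For $l<m$, join $(l,x)$ to $(l+1,x)$ and to $(l+1,x\oplus\mathbf e_l)$, where $\oplus$ is addition modulo two. For $l\in\{1,m\}$, also join $(l,x)$ to $(l,x\oplus\mathbf e_1)$.

Let $B$ be a disjoint union of $\lfloor n/(m2^m)\rfloor$ butterflies. The weight graph consists of two copies $B^+$ and $B^-$, together with an edge $a^+a^-$ for every vertex $a$ in a first layer. All edges have weight one, and the maximum degree is four. Any remaining vertices are isolated and have data point $0$.

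**Choosing the hidden tracks.** Draw $y\in\{0,1\}^{m-1}$ uniformly. Let $y_{<l}$ agree with $y$ in its first $l-1$ coordinates and vanish in the others. In each butterfly, the *track* starting at $x$ is the path

$$
(l,\ x\oplus y_{<l}),\qquad l=1,\dots,m .
$$

The tracks partition the vertices of $B$, and their number $T$ is at least $n/(4m)$.

Give the vertices of the track starting at $x$ the colour $\chi=(-1)^{x_1+\dots+x_{m-1}}$. Every vertex of $B$ meets exactly two edges that belong to no track. Such an edge joins tracks whose starting labels differ in one coordinate, so its endpoints have opposite colours.

For each track $\pi$, draw an independent uniform bit $\xi_\pi$.

**Constructing the data.** Choose $\kappa,\sigma>0$ and $\tau\in(0,1)$ such that

$$
e^{-2\kappa^2}=\tfrac12,\qquad e^{-2\sigma^2}=1-\gamma^2,\qquad \sinh(\sigma^2\tau)=\tfrac12\sinh(\sigma^2).
$$

Assign a unit vector $t_v\in\mathbb R^{n-1}$ to each end $v$ of each track. Vectors on different tracks are orthogonal, and the two ends $a,b$ of a track $\pi$ satisfy $\langle t_a,t_b\rangle=\tau\xi_\pi$. Put $t_v=0$ at all other vertices. The data are

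$$
x_{v^\pm}=(\chi_v\kappa,\ \pm\sigma t_v)\in\mathbb R^n .
$$

Let $\phi$ be the Gaussian feature map and put $g_\chi=\phi((\chi\kappa,0))$, so that $\|g_1-g_{-1}\|=1$. Define $\delta_v$ and $\theta_v$ by

$$
\phi_{v^\pm}=g_{\chi_v}+\delta_v\pm\frac\gamma{\sqrt2}\,\theta_v . \tag{15}
$$

Both vanish unless $v$ is an end of a track. We need three properties of this decomposition.

First, the kernel is invariant under $(x_1,x')\mapsto(x_1,-x')$. Under this reflection the $\theta_v$ are odd, while the $g_\chi$, the $\delta_v$ and $\phi(0)$ are even. So every $\theta_v$ is orthogonal to all of the latter.

Second, for ends $v$ and $v'$, direct evaluation of the kernel gives

$$
\frac{\gamma^2}2\langle\theta_v,\theta_{v'}\rangle=e^{-(\chi_v-\chi_{v'})^2\kappa^2/2}\;e^{-\sigma^2}\sinh\big(\sigma^2\langle t_v,t_{v'}\rangle\big).
$$

Hence the $\theta_v$ at the ends are unit vectors, those on different tracks are orthogonal, and $\langle\theta_a,\theta_b\rangle=\xi_\pi/2$ for the ends of $\pi$. In particular, their Gram matrix is at least $\frac12I$.

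Third, for an end $v$ and $\omega=e^{-\sigma^2/2}$,

$$
\|\delta_v\|^2=\tfrac12(3-4\omega+\omega^4)=\tfrac12(1-\omega)^2(3+2\omega+\omega^2)\le3(1-\omega^4)^2=3\gamma^4 .
$$

Thus $\|\delta_v\|\le2\gamma^2$.

**Locating the centroids.** Consider a track $\pi$ with first vertex $a$ and last vertex $b$. Put $\rho_\pi=\theta_a+\theta_b$, so that $\|\rho_\pi\|^2=2+\xi_\pi$. With $\beta=1/\sqrt2-1/\sqrt3$, define

$$
s_\pi=\frac\gamma m\Big(\frac1{\sqrt2}-\frac1{\|\rho_\pi\|}\Big)\rho_\pi=\frac{\gamma\beta}m\,\xi_\pi\rho_\pi,\qquad\text{so that}\quad\|s_\pi\|\le\frac\gamma{4m}.
$$

For a vertex $v$ of $\pi$ with colour $\chi$, set

$$
u_{v^\pm}=g_\chi-2\gamma(g_\chi-g_{-\chi})\pm s_\pi .
$$

At the isolated vertices, set $u_i=\phi_i$.

We now define a flow for $u$. Put $z_{a^+a^-}=\gamma\rho_\pi/\|\rho_\pi\|$. Along the track in $B^\pm$, let the flow from layer $l$ to layer $l+1$ be

$$
\pm\Big[(m-l)s_\pi-\frac\gamma{\sqrt2}\theta_b\Big]+\Big(1-\frac lm\Big)\delta_a-\frac lm\delta_b .
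$$

Its norm is at most $\gamma(1/4+1/\sqrt2+2\gamma)<\gamma$, so it is admissible.

On the two other edges at $v^\pm$ within $B^\pm$, the flow is forced. The difference of centroids along such an edge is $(1-4\gamma)(g_\chi-g_{-\chi})\pm(s_\pi-s_{\pi'})$ for some other track $\pi'$. By (5), the outgoing flow is within $2\gamma^2/m$ of $\gamma(g_\chi-g_{-\chi})$.

Suppose that both of these outgoing flows were exactly $\gamma(g_\chi-g_{-\chi})$. Substituting (15), and using

$$
ms_\pi=\frac\gamma{\sqrt2}\rho_\pi-\frac{\gamma\rho_\pi}{\|\rho_\pi\|}
$$

at the first vertex, the residual would equal $(\delta_a+\delta_b)/m$ at every vertex of the track. The actual residuals therefore have norm at most $4\gamma^2/m+4\gamma^2/m$. By Lemma 1(b),

$$
\|u-\hat u\|\le\frac{8\gamma^2}m\sqrt n . \tag{16}
$$

**Bounding what the queries reveal.** Given $y$, the bit $\xi_\pi$ affects only the entries between a copy of $a$ and a copy of $b$. Call the bit *exposed* if the algorithm reads such an entry.

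Since $y$ is uniform, a preselected entry exposes a bit with probability at most $2^{1-m}$. A column exposes at most one bit, and the diagonal exposes none. The expected number of exposed bits is thus at most

$$
q\,2^{1-m}+r\le\frac n{8m}\le\frac T2 .
$$

Condition on $y$, on the randomness of the algorithm, and on everything it has read. The output $A$ is then fixed, and the unexposed bits are still uniform.

**Combining the bounds.** Let $v$ lie on a track $\pi$ whose bit is unexposed, and project onto the span of the $\theta$'s. By (15), the projection of $\tilde u_{v^\pm}$ has coefficients that depend only on $A$. The projection of $u_{v^\pm}$ is $\pm s_\pi$, in which the coefficient of $\theta_a$ is $\pm\gamma\beta\xi_\pi/m$.

The Gram matrix of the $\theta$'s is at least $\frac12I$, and $\xi_\pi$ has conditional variance $1/4$. So the conditional expectation of $\|\tilde u_{v^\pm}-u_{v^\pm}\|^2$ is at least

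$$
\frac12\cdot\frac14\Big(\frac{\gamma\beta}m\Big)^2\ge\frac{\gamma^2}{500m^2}.
$$

The expected number of such vertices in $B^+\cup B^-$ is at least $2m\cdot T/2\ge n/4$. Hence $\frac1n\mathbb E\|\tilde u-u\|^2\ge\gamma^2/(2000m^2)$. With (16) and $\gamma=10^{-3}$, we obtain

$$
\Big(\frac1n\mathbb E\|\tilde u-\hat u\|^2\Big)^{1/2}\ge\frac\gamma m\Big(\frac1{45}-8\gamma\Big)>\frac{10^{-5}}m .
$$

Some choice of $y$ and of the bits therefore gives an error greater than $10^{-10}/m^2$. ∎

## C Remarks on Future Work

**The remaining range.** Theorem 1 requires $\varepsilon\ge n^{-2/5}$ because its construction uses a graph of large girth. We have not determined whether the rate $n/\varepsilon$ persists down to $\varepsilon=1/n$, or whether the factor $\log^2 n$ in Theorem 2 is necessary.

**Special kernels and weights.** The weights in both lower bounds are designed for the purpose and are not nearest-neighbour weights computed from the data. Theorem 1 uses the linear kernel and degrees of order $\varepsilon^{-1/2}$. A better dependence on $\varepsilon$ remains possible for bounded degree, or for the Gaussian kernel.

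**Other costs.** We do not count the cost of constructing the weights. Methods that use the coordinates of the data, such as random Fourier features, lie outside the query model. It remains open whether the bound of Theorem 2 can be attained in time nearly linear in $n+|E|$ at fixed accuracy.
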